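# The Exact Error Exponent of Unconstrained Analysis Based Recovery under Gaussian Noise and a Normalized D-RIP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge, Wen, Chen, Weng and Lai proved that three unconstrained analysis based approaches have error $O(\sqrt k\lambda)$ if $\delta_{tk}<\sqrt{(t-1)/(t+8)}$ and the noise correlations are at most $\lambda/2$. We determine how far this can be improved for Gaussian noise and for matrices that preserve the norms of the $d$ frame vectors. Let $\delta_{tk}\le\delta<\sqrt{(t-1)/t}$ and $\lambda=\gamma\sigma\sqrt{2\log d}$ with $\gamma\ge1$. Let $k=d^{\kappa+o(1)}\to\infty$, and take $m=d^{\mu+o(1)}\le d$ measurements with $\kappa<\mu$. We find $\varphi=\varphi(t,\delta,\gamma)$ in closed form such that the worst-case error of the analysis LASSO is $O(\sqrt k\lambda)$ if $\varphi<\kappa$, and is $d^{\min\{\mu,\varphi\}-\kappa+o(1)}\sqrt k\lambda$ if $\varphi>\kappa$. For $\kappa=0$, $\gamma=2$ and $t\ge4/3$, the transition is at $\delta=\sqrt{t^2+4t}-t-1$, which is $2\sqrt3-3$ for $t=2$. For $\kappa=0$ and $\gamma=1$, the loss is polynomial for every $\delta>0$. The other two approaches have the same exponents when the relaxation weight is large and the corruptions are few.

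**Index Terms**

Compressed sensing, analysis LASSO, restricted isometry property, Gaussian noise, lower bound, tight frame.

## I. Introduction

Consider the recovery of $x\in\mathbb R^n$ from
$$y=Ax+e,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
when $D^\top x$ is nearly $k$-sparse. Here $D\in\mathbb R^{n\times d}$ is a tight frame, meaning $DD^\top=I$, with columns $D_j$. The matrix $A$ is described by the following constants of Candès et al. [2].

**Definition 1.** *The D-RIC $\delta_q$ is the least number such that*
$$\big|\|ADv\|_2^2-\|Dv\|_2^2\big|\le\delta_q\|Dv\|_2^2\tag{2}$$
*for all $\lceil q\rceil$-sparse $v$. We call $A$ normalized if $\delta_1=0$.*

For $D=I$, a normalized matrix is one with unit columns, the usual convention in regression.

Ge et al. [1] study the analysis LASSO
$$\min_{\tilde x}\ \lambda\|D^\top\tilde x\|_1+\tfrac12\|A\tilde x-y\|_2^2,\tag{3}$$
its relaxation from [4],
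$$\min_{\tilde x,\tilde z}\ \lambda\|\tilde z\|_1+\tfrac12\|A\tilde x-y\|_2^2+\tfrac\rho2\|\tilde z-D^\top\tilde x\|_2^2,\tag{4}$$
and the separation approach from [3],
$$\min_{\tilde w}\ \lambda\|W^\top\tilde w\|_1+\tfrac12\|\Phi\tilde w-y\|_2^2,\qquad\Phi=[A\ \ I_m].\tag{5}$$
In (5), the data contain an additional corruption that is $s$-sparse in a second tight frame, and $W$ is the direct sum of the two frames. So (5) is (3) for the pair $(\Phi,W)$ at sparsity $k+s$.

Improving on $\delta_{3k}<1/4$ [3], $\delta_{2k}<0.1907$ [4] and $\delta_{2k}<0.2$ [5], they obtain a noise term $O(\sqrt k\lambda)$ whenever
$$\delta_{tk}<\sqrt{\frac{t-1}{t+8}},\qquad\|D^\top A^\top e\|_\infty\le\frac\lambda2 .\tag{6}$$
Their proof rests on a robust null space inequality [1, Lemma 2] with constant
$$\bar\beta(t,\delta)=\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}}.$$

The standard source of the noise bound in (6) is Gaussian noise. We assume throughout that $e\sim N(0,\sigma^2I_m)$. For normalized $A$, a union bound gives $\|D^\top A^\top e\|_\infty\le\sigma\sqrt{2\log d}$ with probability at least $1-(\pi\log d)^{-1/2}$. Thus, in
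$$\lambda=\gamma\sigma\sqrt{2\log d},\tag{7}$$
the tuning of [1] is $\gamma=2$, and the universal tuning is $\gamma=1$.

The closest earlier results concern $D=I$. For $t\ge4/3$, Cai and Zhang [6] showed that $\delta_{tk}<\sqrt{(t-1)/t}$, that is, $\bar\beta<1$, is sharp for constrained $\ell_1$ minimization and the Dantzig selector. Zhang [7] recently reached this threshold for the LASSO with $\lambda\ge2\frac{1+\bar\beta}{1-\bar\beta}\|A^\top e\|_\infty$. The counterexamples of [6], [7] lie beyond that threshold.

For Gaussian noise, Dalalyan, Hebiri and Lederer [8] reduced the cone constant in the prediction bound to $\gamma/(\gamma-1)$. Together with [1, Lemma 2], this makes $\bar\beta<1-1/\gamma$ sufficient. Tunings of order $\sigma\sqrt{\log(d/k)}$ are analyzed in [9], [10], and Bellec [9] identified $\sigma\sqrt{2\log(d/k)}$ as a critical level. Designs on which the LASSO is suboptimal appear in [8], [11], [12]. These works do not determine the worst-case error at a given restricted isometry constant and a given tuning.

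We determine it in terms of $\beta=\beta(t,\delta)=\delta/\omega$, where
$$\omega=\begin{cases}\sqrt{(t-1)(1-\delta^2)},&\delta\le1-2/t,\\ t/2,&\delta\le1-t/2,\\ \sqrt{2t(1-\delta)}-(1-\delta),&\text{otherwise},\end{cases}\tag{8}$$
and of
$$\varphi=1-\gamma^2(1-\beta)^2.\tag{9}$$
Our contributions, for $t>1$ and $0<\delta<\sqrt{(t-1)/t}$, are as follows.

- For large $k$ and nearly normalized $A$, we bound the errors of (3)–(5) at every tuning (Theorem 1). The key is a null space inequality that charges the diffuse part of a vector at the rate $\beta\le\bar\beta$.
- For $\gamma\ge1$ and $k\to\infty$, we construct normalized matrices that match these bounds up to a factor $d^{o(1)}$ in the regime of polynomial loss (Theorem 2 and Corollary 1). For (4) we need $\rho\ge d/k$, and for (5) we need $s=o(k)$.
- In this Gaussian, normalized, large-$k$ setting, with $\gamma=2$ and $t\ge4/3$, the constant in (6) can be raised to $\sqrt{t^2+4t}-t-1$ and no further (Corollary 2).

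*Notation:* We write $v_S$ for $v$ with the entries outside $S$ set to zero, and $\mathbf 1_S$ for the indicator vector of $S$. The vector $v_{-\max(k)}$ is $v$ with its $k$ largest entries in modulus set to zero. The $\ell_2$ norm of the $q$ largest entries is $\|v\|_{[q]}$. Also $u_+=\max\{u,0\}$ and $\log_+u=(\log u)_+$. We always assume $tk\le d$.

Section II collects the lemmas, Section III states the results, Section IV proves them, and Section V concludes.

## II. Technical lemmas

Throughout, $t>1$ and $0<\delta<\sqrt{(t-1)/t}$. The first lemma explains (8).

**Lemma 1.** *Let $\chi_c(u)=\max_{r\ge1}(2ur-cr^2)$. Then $\omega$ is the unique positive solution of*
$$\chi_{1-\delta}(\omega)+\chi_{1+\delta}(\omega)=2(t-1).\tag{10}$$
*Moreover, $\beta$ is continuous in $\delta$, and $\beta\le\bar\beta<1$.*

*Proof.* We have $\chi_c(u)=u^2/c$ for $u\ge c$, and $\chi_c(u)=2u-c$ for $u\le c$. Hence the left side of (10) is continuous and strictly increasing in $\omega$. It equals $-2$ at $0$, equals $2-4\delta$ at $1-\delta$, and equals $2(1+\delta)/(1-\delta)$ at $1+\delta$. Solving on the three resulting intervals gives (8), which is continuous. Finally, $\chi_c(u)\le u^2/c$ gives $\omega^2\ge(t-1)(1-\delta^2)>\delta^2$. □

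The next lemma is the main tool. For $z\in\mathbb R^d$ and an integer $M\ge1$, let $S$ index the $k$ largest entries in modulus. Let $S_1$ index the next $(M-1)k$ entries (all remaining ones, if there are fewer), and let $S_2$ index the rest.

**Lemma 2.** *For every $\varepsilon>0$ there are positive constants $M,k_0,\varepsilon_0,c,C$, depending only on $(t,\delta,\varepsilon)$, with the following property. If $k\ge k_0$, $\delta_1\le\varepsilon_0$ and $\delta_{tk}\le\delta$, then every $h\in\mathbb R^n$ and $z=D^\top h$ satisfy*
$$\|z_S\|_1+c\|z\|_1\le\|z_{S_1}\|_1+(\beta+\varepsilon/2)\|z_{S_2}\|_1+C\sqrt k\|Ah\|_2,\tag{11}$$
$$\|h\|_2\le C\|Ah\|_2+2\|z\|_1/\sqrt k.\tag{12}$$

*Proof.* See Appendix A. □

The different weights in (11) fit the next lemma, in which the noise term involves the $\ell_1$ norm of the small entries only. Its proof uses Maurey's sampling argument [13]; related noise bounds appear in [10]. Put
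$$\ell(p)=\min\Big\{3+\sqrt{2\log_+(d/p)},\ 2\sqrt{m/p}\Big\},$$
which is nonincreasing in $p$.

**Lemma 3.** *Let $p_0,p_1$ be positive integers, $p'=p_0+p_1$ and $\Gamma=\max_j\|AD_j\|_2$. With probability at least $1-\exp(-p')-\exp(-m/2)$, all $h\in\mathbb R^n$ and all index sets $I$ with $|I|\le p_0$ satisfy*
$$\langle e,Ah\rangle\le\sigma\sqrt{p'}\,\ell(p')\Big(\|Ah\|_2+\frac{\Gamma\|(D^\top h)_{I^c}\|_1}{\sqrt{p_1}}\Big).$$

*Proof.* See Appendix B. □

The lower bound uses a rank-one perturbation of the identity, as do the examples of [6], [14]. Ours is invertible, and the direction that it nearly annihilates will be selected by the noise.

**Lemma 4.** *Let $T=\{1,\dots,k\}$ and $n>k$. There is $B\in\mathbb R^{n\times n}$ with the following properties.*

1. *$Bv$ is supported on $T\cup\operatorname{supp}v$, and the columns of $B$ have norm $1+O(1/k)$, with a constant depending only on $(t,\delta)$.*
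2. *If $q\ge tk$ and $v$ is $q$-sparse, then $\big|\|Bv\|_2^2-\|v\|_2^2\big|\le\frac{q}{tk}\,\delta\|v\|_2^2$.*
3. *For every $J\subseteq T^c$, we have $B\big(\frac{\beta|J|}{k}\mathbf 1_T+\mathbf 1_J\big)=\mathbf 1_J$.*

*Proof.* See Appendix C. □

We also use a theorem of Laska, Davenport and Baraniuk [15].

**Lemma 5.** *Let $R\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and let $\eta\in(0,1)$. If $m\ge C(\eta)\,q\log(n+m)$, then with probability at least $1-3\exp(-c(\eta)m)$ the restricted isometry constant of order $q$ of $[R\ \ I_m]$ is at most $\eta$.*

## III. Main results

### A. An upper bound at every tuning

Set
$$\tau=\|(D^\top x)_{-\max(k)}\|_1+\frac{\lambda d}{4\rho},$$
with the convention $\rho=\infty$ for (3).

**Theorem 1.** *Let $t>1$, $0<\delta<\sqrt{(t-1)/t}$ and $0<\varepsilon<1-\beta$. There are positive constants $k_0,\varepsilon_0,C$, depending only on $(t,\delta,\varepsilon)$, for which the following holds. Suppose that $k\ge k_0$, $\delta_1\le\varepsilon_0$ and $\delta_{tk}\le\delta$. Let $p\ge k$ be an integer with*
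$$(1-\beta-\varepsilon)\lambda\ge\sigma\ell(p).\tag{13}$$
*Then, with probability at least $1-\exp(-p)-\exp(-m/2)$, for all $x$, every solution $\hat x$ of (3) or (4) satisfies*
$$\|A(\hat x-x)\|_2\le C\,\frac{p\lambda+\tau}{\sqrt p},\tag{14}$$
$$\|\hat x-x\|_2\le C\,\frac{\sqrt p\,\|A(\hat x-x)\|_2+\tau}{\sqrt k}.\tag{15}$$
*In particular, $\|\hat x-x\|_2\le C(C+1)(p\lambda+\tau)/\sqrt k$. The same holds for (5), with $(\Phi,W,k+s)$ in place of $(A,D,k)$.*

*Proof.* See Section IV-A. □

For $p=k$, these bounds have the form of those in [1, Theorems 1, 3 and 4]. If $\lambda$ is too small for $p=k$, then (13) still holds for a larger $p$, and the estimation bound loses the factor $p/k$. We now show that this loss really occurs.

### B. A matching lower bound

Here all frames are identity matrices, so $d=n$ for (3) and (4), and $d=n+m$ for (5).

**Theorem 2.** *Fix $t>1$, $0<\delta<\sqrt{(t-1)/t}$, $\gamma\ge1$ and $0<\nu<\varphi$, and let $\lambda$ be given by (7). Let the integers $k,p,m$ depend on $n\to\infty$ so that*
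$$k\to\infty,\qquad p/k\to\infty,\qquad p\le n^\nu,\qquad\frac{p\log n}{m}\to0,\qquad m\le n.$$
*Consider (3), or (4) with $\rho\ge d/k$, or (5) with $s=o(k)$ and zero corruption. For large $n$ there are a deterministic matrix $A\in\mathbb R^{m\times n}$ with unit columns and a deterministic $k$-sparse $x$ such that $\delta_{tk}\le\delta$ (for (5), $\delta_{t(k+s)}(\Phi)\le\delta$) and, with probability tending to one, every solution satisfies*
$$\|\hat x-x\|_2\ge c\,\frac{p\lambda}{\sqrt k}.\tag{16}$$
*The constant $c>0$ depends only on $(t,\delta,\gamma,\nu)$.*

*Proof.* See Section IV-B. □

Let $\mathcal E$ be the supremum of the median of $\|\hat x-x\|_2/(\sqrt k\lambda)$, where $\hat x$ is the worst solution of (3). The supremum runs over all tight frames with $d$ columns, all normalized $A$ with $m$ rows and $\delta_{tk}\le\delta$, and all $x$ with $k$-sparse $D^\top x$. Define $\mathcal P$ in the same way from $\|A(\hat x-x)\|_2$.

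**Corollary 1.** *Fix $t>1$, $0<\delta<\sqrt{(t-1)/t}$, $\gamma\ge1$ and $0\le\kappa<\mu\le1$. Let $\lambda$ be given by (7), and let $k=d^{\kappa+o(1)}\to\infty$ and $m=d^{\mu+o(1)}\le d$. If $\varphi<\kappa$, then $\mathcal E$ and $\mathcal P$ are bounded. If $\varphi>\kappa$, then*
$$\mathcal E=d^{\min\{\mu,\varphi\}-\kappa+o(1)},\qquad\mathcal P=d^{(\min\{\mu,\varphi\}-\kappa)/2+o(1)}.$$
*The same holds for (4) with $\rho\ge d/k$, and for (5) with $s=o(k)$ and $m\le d/2$.*

*Proof.* See Section IV-C. □

Thus, among the tunings (7) with $\gamma\ge1$, the transition occurs asymptotically at
$$\lambda=\frac{\sigma\sqrt{2\log(d/k)}}{1-\beta}.$$
Below this level, additional measurements make the worst case worse until $m$ reaches $d^{\varphi}$.

For $\gamma=1$ we have $\varphi=2\beta-\beta^2>0$ for every $\delta>0$. For example, $\delta_{2k}\le0.19$ gives $\varphi\approx0.347$. On the same matrices and at the same $\lambda$, the Dantzig selector has error $O(\sqrt k\lambda)$ by [6].

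**Remark 1.** If we assume only $\max_j\|AD_j\|_2\le1$ in place of the bound on $\delta_1$, then Theorem 1 holds for every $k$ with $\bar\beta$ in place of $\beta$. Indeed, [1, Lemma 2] gives
$$\|z_S\|_2\le\frac{2\|Ah\|_2}{(1-\delta)\sqrt{1+\delta}}+\bar\beta\,\frac{\|z_{S^c}\|_1}{\sqrt k},$$
which implies (11) and (12) with $M=1$ and $\bar\beta$ in place of $\beta$. Since $\beta=\bar\beta$ for $\delta\le1-2/t$, Corollary 1 extends to this larger class of matrices in that range.

### C. The sharp threshold at the tuning of (6)

**Corollary 2.** *Let $t\ge4/3$, $\lambda=2\sigma\sqrt{2\log d}$ and $\delta^*=\sqrt{t^2+4t}-t-1$.*

1. *If $0<\delta<\delta^*$, then (14) and (15) hold with $p=k$, with the probability stated in Theorem 1, whenever $\delta_{tk}\le\delta$, $k\ge k_0$ and $\delta_1\le\varepsilon_0$. The constants depend only on $(t,\delta)$.*
2. *Let $\delta>\delta^*$, $k=n^{o(1)}\to\infty$, $m\le n$ and $m/(k\log n)\to\infty$. For each approach in Theorem 2 there are unit-column matrices obeying the isometry bound stated there, and $k$-sparse signals, for which $\|\hat x-x\|_2/(\sqrt k\lambda)\to\infty$ in probability. The noise bound in (6) holds for them with probability tending to one.*

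*Proof.* See Section IV-C. □

The table compares the resulting bounds on $\delta_{tk}$.

| | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|
| Condition (6), from [1] | 0.3162 | 0.4264 | 0.5000 |
| Gaussian noise, [8] combined with [1] | 0.4472 | 0.5774 | 0.6547 |
| Gaussian noise, normalized, large $k$ (sharp) | **0.4641** | **0.5826** | **0.6569** |
| Constrained recovery [6] | 0.7071 | 0.8165 | 0.8660 |

## IV. Proofs

Let $F$ be the objective of (3). For every real $u$,
$$\lambda|u|-\frac{\lambda^2}{2\rho}\le\min_{u'}\Big\{\lambda|u'|+\frac\rho2(u'-u)^2\Big\}\le\lambda|u|.$$
Therefore every solution of (3) or (4) satisfies
$$F(\hat x)\le F(x')+\frac{\lambda^2d}{2\rho}\qquad\text{for all }x'.\tag{17}$$

### A. Proof of Theorem 1

Put $h=\hat x-x$ and $z=D^\top h$. Let $T$ index the $k$ largest entries of $D^\top x$. The triangle inequality gives
$$\|D^\top x\|_1-\|D^\top\hat x\|_1\le\|z_T\|_1-\|z_{T^c}\|_1+2\|(D^\top x)_{T^c}\|_1 .$$
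Replacing $T$ by $S$ in the first two terms can only increase the right side. So (17) with $x'=x$ yields
$$\tfrac12\|Ah\|_2^2\le\langle e,Ah\rangle+\lambda\big(\|z_S\|_1-\|z_{S_1}\|_1-\|z_{S_2}\|_1+2\tau\big).\tag{18}$$

Take the constants of Lemma 2. Choose an integer $L$, and decrease $\varepsilon_0$ if necessary, so that
$$(1-\beta-\varepsilon)\sqrt{(1+\varepsilon_0)(1+M/L)}\le1-\beta-\varepsilon/2 .$$
Apply Lemma 3 with $p_0=Mp$, $p_1=Lp$ and $I=S\cup S_1$. Since $\Gamma^2\le1+\varepsilon_0$ and $\ell(p')\le\ell(p)$, condition (13) gives, with the required probability,
$$\langle e,Ah\rangle\le\sqrt{(L+M)p}\,\lambda\|Ah\|_2+(1-\beta-\varepsilon/2)\lambda\|z_{S_2}\|_1 .$$
Insert this and (11) into (18). The terms in $\|z_{S_1}\|_1$ and $\|z_{S_2}\|_1$ cancel. As $k\le p$, we obtain
$$\tfrac12\|Ah\|_2^2+c\lambda\|z\|_1\le C_1\sqrt p\,\lambda\|Ah\|_2+2\lambda\tau\tag{19}$$
with $C_1=C_1(t,\delta,\varepsilon)$.

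If $\|Ah\|_2\ge4C_1\sqrt p\lambda$, then (19) gives $C_1\sqrt p\|Ah\|_2\le2\tau$. This proves (14). Inequality (19) also gives $c\|z\|_1\le C_1\sqrt p\|Ah\|_2+2\tau$, and then (12) proves (15). Finally, (5) is an instance of (3). □

### B. Proof of Theorem 2

By continuity, there are $\delta_0\in(0,\delta)$ and $\theta>0$ such that $\beta_0=\beta(t,\delta_0)$ satisfies
$$g:=\theta+\beta_0-1>0,\qquad1-\gamma^2\theta^2>\nu.$$
Then $\theta<1$ and $g<1$. Let $B$ be the matrix of Lemma 4 for $(t,\delta_0)$, and let $R$ be as in Lemma 5 and independent of $e$.

*Step 1: choice of the matrix.* By Lemma 5, with probability tending to one, $[R\ \ I_m]$ has restricted isometry constant $o(1)$ at order $2p$.

Given $e$, the numbers $\langle R_j,e\rangle$ are independent $N(0,\|e\|_2^2/m)$ variables, and $\|e\|_2^2/m\to\sigma^2$ in probability. Since $\log d\sim\log n$, each of them exceeds $\theta\lambda$ with conditional probability $n^{-\gamma^2\theta^2+o(1)}$. The number of such $j\notin T$ is therefore binomial with mean $n^{1-\gamma^2\theta^2+o(1)}\gg p$. By Chebyshev's inequality, with probability tending to one,
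$$\text{there is }J\subseteq T^c\text{ with }|J|=p\text{ and }\langle R_j,e\rangle\ge\theta\lambda\text{ for all }j\in J.\tag{20}$$
By Fubini's theorem, we can fix a deterministic $R$ that has the isometry property and for which (20) has probability $1-o(1)$ over $e$.

Let $A=RB\Sigma$, where the positive diagonal matrix $\Sigma$ normalizes the columns. By Lemma 4(1), $\Sigma_{jj}=1+o(1)$ uniformly in $j$.

Let $q=\lceil t(k+s)\rceil$, taking $s=0$ for (3) and (4). Then $q/(tk)\to1$, and $q+k\le2p$ for large $n$. For every $q$-sparse pair $(v,v')$,
$$\|Av+v'\|_2^2=(1+o(1))\big(\|B\Sigma v\|_2^2+\|v'\|_2^2\big).$$
By Lemma 4(2), the constants of order $q$ of $[A\ \ I_m]$ and of $A$ are at most $\delta_0+o(1)<\delta$.

*Step 2: a point with a much smaller objective value.* Define
$$x=-\lambda\frac{\beta_0p}{k}\Sigma^{-1}\mathbf 1_T,\qquad u=\lambda\Sigma^{-1}\Big(\frac{\beta_0p}{k}\mathbf 1_T+\mathbf 1_J\Big).$$
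The signal $x$ does not depend on $e$. By Lemma 4(3), $Au=\lambda R\mathbf 1_J$. On the event (20), this gives
$$\|Au\|_2^2\le2p\lambda^2,\qquad\langle e,Au\rangle\ge\theta p\lambda^2 .$$
For $0<\eta\le1$ we have $\|x+\eta u\|_1-\|x\|_1=\eta p\lambda(1-\beta_0+o(1))$. Taking $\eta=g/2$ yields
$$F(x+\eta u)-F(x)\le p\lambda^2\big(\eta^2-\eta g+o(1)\big)=-\big(g^2/4-o(1)\big)p\lambda^2.\tag{21}$$

*Step 3: every such point is far from $x$.* Since $\gamma\ge1$, we have $\|A^\top e\|_\infty\le\lambda$ with probability tending to one. On this event, every $h$ satisfies
$$F(x+h)-F(x)\ge-\lambda\|h\|_1+\lambda\big(\|h_{T^c}\|_1-\|h_T\|_1\big)\ge-2\lambda\sqrt k\|h_T\|_2 .\tag{22}$$
The last term of (17) is at most $k\lambda^2/2=o(p\lambda^2)$. Combining (17), (21) and (22) gives, for large $n$,
$$\|(\hat x-x)_T\|_2\ge\frac{g^2p\lambda}{10\sqrt k}.$$

For (5), pad $x$ and $u$ with $m$ zeros, and repeat Steps 2 and 3 with $\Phi$ in place of $A$. The set $T$ lies in the signal block, so the bound again concerns $\hat x-x$. □

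### C. Proofs of Corollaries 1 and 2

*Corollary 1.* Note that $\gamma(1-\beta)=\sqrt{1-\varphi}>0$. If $\varphi<\kappa$, then (13) holds with $p=k$ for small $\varepsilon$ and large $d$, and Theorem 1 gives the claim.

Suppose $\varphi>\kappa$, and fix exponents with $\kappa<\nu_-<\min\{\mu,\varphi\}<\nu_+$. Put $p_\pm=\lceil d^{\nu_\pm}\rceil$. Condition (13) holds for $p_+$, with small $\varepsilon$ and large $d$. This follows from the first term of $\ell$ if $\nu_+>\varphi$, and from the second if $\nu_+>\mu$. Theorem 1 gives $\mathcal E=O(p_+/k)$ and $\mathcal P=O(\sqrt{p_+/k})$.

Theorem 2 with $p=p_-$ gives $\mathcal E\ge cp_-/k$. On the same example, (15) with $p=p_+$ gives $\mathcal P\ge c'p_-/\sqrt{p_+k}$. Now let $\nu_\pm\to\min\{\mu,\varphi\}$.

For (4), the extra term satisfies $\tau\le k\lambda/4$ and changes none of these estimates. For (5), use $k+s\sim k$ and $n=d-m\ge m$. □

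*Corollary 2.* For $\gamma=2$, the sign of $\varphi$ is that of $2\delta-\omega$. By Lemma 1, this is the sign of
$$\chi_{1-\delta}(2\delta)+\chi_{1+\delta}(2\delta)-2(t-1)=\begin{cases}8\delta-2t,&\delta\le1/3,\\[2pt] \dfrac{(1+\delta)^2}{1-\delta}-2t,&\delta\ge1/3.\end{cases}$$
This expression is increasing in $\delta$. For $t\ge4/3$, it vanishes at $\delta^*\ge1/3$. Moreover $t(1-\delta^{*2})=(1+\delta^*)^3/2>1$, so $\delta^*<\sqrt{(t-1)/t}$.

If $\delta<\delta^*$, then $\beta<1/2$. Hence (13) holds with $p=k$ for small $\varepsilon$ and all large $d$, which proves part 1 because $d\ge k\ge k_0$.

If $\delta>\delta^*$, decrease $\delta$ if necessary so that $\delta^*<\delta<\sqrt{(t-1)/t}$. Then $\varphi>0$, and Theorem 2 applies with $p/k$ tending to infinity sufficiently slowly. The noise bound was noted before (7). □

## V. Conclusion

For Gaussian noise and normalized matrices, the constant $\beta(t,\delta)$ determines both the tuning at which the $O(\sqrt k\lambda)$ guarantee of [1] breaks down and the exponent of the resulting loss. The matching bounds require $k\to\infty$, $\gamma\ge1$ and $\delta<\sqrt{(t-1)/t}$. We have not determined the bounded-or-not behavior on the boundary $\varphi=\kappa$, or the exact exponent for unnormalized matrices with $\delta>1-2/t$. The cases of small $\rho$ in (4) and of many corruptions in (5) also remain open on the side of the lower bound.

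## Appendix A
## Proof of Lemma 2

Let $q=\lceil tk\rceil$, $E=D^\top(A^\top A-I)D$ and $G=I+E$. As in [1, Appendix A], three facts hold:

- $G$ is positive semidefinite;
- $z^\top Gz=\|Ah\|_2^2$;
- $|v^\top Ev|\le\delta\|v\|_2^2$ for $q$-sparse $v$.

In addition, $|E_{jj}|\le\delta_1$.

Fix $\Delta\in(\delta,\sqrt{(t-1)/t})$ with $\beta(t,\Delta)\le\beta+\varepsilon/4$. Choose $k_0$ and $\varepsilon_0$ so that
$$\delta':=(\delta+\delta_1)\frac{\sqrt q}{\sqrt q-1}+\delta_1\le\frac{\delta+\Delta}2 .$$

*Step 1: fractional supports.* Let $\pi\in[0,1]^d$ with $\sum_j\pi_j\le q$, let $a\in\mathbb R^d$, and put $v_j=\pi_ja_j$. We claim that
$$|v^\top Ev|\le\delta'\sum_j\pi_ja_j^2.\tag{23}$$

Let $E^0$ be $E$ with its diagonal removed. For $u$ supported on a set of size $N$,
$$|u^\top E^0u|\le(\delta+\delta_1)\max\Big\{1,\frac{N-1}{q-1}\Big\}\|u\|_2^2.$$
This is clear for $N\le q$. For $N>q$, average the case $N=q$ over all $q$-subsets. The quadratic form is then multiplied by $\frac{q(q-1)}{N(N-1)}$, and the squared norm by $q/N$.

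Now take $u_j=\xi_ja_j$, with independent Bernoulli variables $\xi_j$ of means $\pi_j$, and let $N=\sum_j\xi_j$. Since $E^0$ has zero diagonal, $\mathbb E\,u^\top E^0u=v^\top E^0v$. Given $\xi_j=1$, the variable $N-1$ has mean and variance at most $q$. The conditional mean of the maximum above is therefore at most
$$\frac{q+\sqrt q}{q-1}=\frac{\sqrt q}{\sqrt q-1}.$$
Taking expectations bounds $|v^\top E^0v|$. The diagonal contributes at most $\delta_1\|v\|_2^2\le\delta_1\sum_j\pi_ja_j^2$, which proves (23).

*Step 2: a splitting of $z$.* Let $f$ minimize the convex coercive function
$$\Theta(f)=\|z+f\|_{[q]}^2+\|z-f\|_{[q]}^2-4\Delta\langle f,z\rangle,$$
and put $a=z+f$ and $b=z-f$. The function $\|\cdot\|_{[q]}^2$ is a maximum of quadratics indexed by $q$-sets. (It is the squared dual of the $q$-support norm [16].) The optimality condition therefore provides $\pi,\bar\pi$ as in Step 1 with
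$$\sum_j\pi_ja_j^2=\|a\|_{[q]}^2,\qquad\sum_j\bar\pi_jb_j^2=\|b\|_{[q]}^2,\qquad v-\bar v=2\Delta z,$$
where $v_j=\pi_ja_j$ and $\bar v_j=\bar\pi_jb_j$.

Let $P=\|a\|_{[q]}^2+\|b\|_{[q]}^2$. Then
$$P=\langle v,a\rangle+\langle\bar v,b\rangle=\langle v+\bar v,z\rangle+2\Delta\langle f,z\rangle,$$
so $\Theta(f)=2\langle v+\bar v,z\rangle-P$.

By (23), $(v+\bar v)^\top G(v+\bar v)\le2(1+\delta')P\le4P$. Polarization, (23) and the Cauchy–Schwarz inequality for $G$ give
$$2\Delta\langle v+\bar v,z\rangle=\bar v^\top E\bar v-v^\top Ev+2\Delta(v+\bar v)^\top Gz\le\delta'P+4\Delta\sqrt P\|Ah\|_2 .$$
Consequently,
$$\Theta(f)\le4\sqrt P\|Ah\|_2-(1-\delta'/\Delta)P\le C_0\|Ah\|_2^2,\qquad C_0=\frac8{\Delta-\delta}.\tag{24}$$

*Step 3: scalar estimates.* Let $\alpha$ and $\bar\alpha$ be the $q$-th largest moduli of the entries of $a$ and of $b$. Put $K^2=\alpha^2+\bar\alpha^2$, $\alpha_0=\min\{\alpha,\bar\alpha\}$ and
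$$\psi_j=\Delta(a_j^2-b_j^2)-(a_j^2-\alpha^2)_+-(b_j^2-\bar\alpha^2)_+ .$$
Then $\Theta(f)=qK^2-\sum_j\psi_j$. Since $q\ge tk$, (24) implies
$$Z:=\sum_{j\in S}(tK^2-\psi_j)\le\sum_{j\notin S}\psi_j+C_0\|Ah\|_2^2.\tag{25}$$

Write $\omega_\Delta$ for (8) evaluated at $(t,\Delta)$. We claim that, for every $j$,
$$\psi_j\le K^2-2(1-\Delta^2)z_j^2,\tag{26}$$
$$\psi_j\le2\sqrt2\,\Delta K|z_j|,\tag{27}$$
$$\psi_j\le4\Delta\alpha_0|z_j|+8z_j^2,\tag{28}$$
$$tK^2-\psi_j\ge4\omega_\Delta\alpha_0|z_j|.\tag{29}$$
We drop the index $j$ while proving these.

For (26), note that $\psi\le K^2-(1-\Delta)a^2-(1+\Delta)b^2$, and maximize subject to $a+b=2z$.

For (27), every $\vartheta\in(0,1]$ satisfies
$$\psi\le4\Delta fz-\vartheta(2f^2-K^2)\le\vartheta K^2+2\Delta^2z^2/\vartheta.$$
If $0<\sqrt2\Delta|z|\le K$, take $\vartheta=\sqrt2\Delta|z|/K$. If $\sqrt2\Delta|z|>K$, use $\psi\le K^2$. If $z=0$, then $\psi\le0$.

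For (28), we have
$$a^2-b^2=4z(a-z)=4z(z-b)\le4|z|\min\{|a|,|b|\}+4z^2.$$
Also $(a^2-\alpha^2)_+\ge(|a|-\alpha)_+^2$, so
$$4\Delta|z||a|-(a^2-\alpha^2)_+\le4\Delta|z|\alpha+4\Delta^2z^2.$$
The same holds for $(b,\bar\alpha)$. Use whichever pair has the smaller threshold.

For (29), write
$$tK^2-\psi=(t-1)K^2+\max\{a^2,\alpha^2\}-\Delta a^2+\max\{b^2,\bar\alpha^2\}+\Delta b^2 .$$
This is nonnegative, and it increases with $\alpha$ and $\bar\alpha$. By homogeneity, it suffices to treat $\alpha=\bar\alpha=1$. Since $\omega_\Delta>\Delta$, both functions
$$r\mapsto2\omega_\Delta r-\max\{r^2,1\}\pm\Delta r^2$$
increase on $[0,1]$. Their maxima over $r\ge0$ are thus $\chi_{1\mp\Delta}(\omega_\Delta)$. By (10), $tK^2-\psi\ge2\omega_\Delta(|a|+|b|)\ge4\omega_\Delta|z|$.

*Step 4: summation.* Put $Y=\|z_S\|_1$ and $Y_i=\|z_{S_i}\|_1$. We may assume $Y>0$, since otherwise $h=0$. By (26),
$$Z\ge(t-1)kK^2+2(1-\Delta^2)\|z_S\|_2^2.\tag{30}$$
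From (30) and (29) we obtain three lower bounds:
$$Z\ge2\sqrt{2(t-1)(1-\Delta^2)}\,KY,\qquad Z\ge4\omega_\Delta\alpha_0Y,\qquad Z\ge\frac{2(1-\Delta^2)Y^2}{k}.$$
In (25), use (27) on $S_1$ and (28) on $S_2$. Since $\|z_{S_2}\|_2^2\le\|z\|_1^2/(Mk)$, this gives
$$Z\le2\sqrt2\,\Delta KY_1+4\Delta\alpha_0Y_2+\frac{8\|z\|_1^2}{Mk}+C_0\|Ah\|_2^2 .$$
Multiply by $Y/Z$. Apply the first lower bound to the first term, the second to the second term, and the third to the remaining terms. The result is
$$Y\le\bar\beta(t,\Delta)Y_1+\beta(t,\Delta)Y_2+\frac{U^2}{Y},\qquad U^2=\frac{8\|z\|_1^2/M+C_0k\|Ah\|_2^2}{2(1-\Delta^2)}.$$
The same inequality holds with $U$ in place of $U^2/Y$, as one sees by separating the cases $Y\le U$ and $Y>U$.

Let $\eta=2/\sqrt{M(1-\Delta^2)}$. For a constant $C'$ we obtain
$$(1-\eta)Y\le(\bar\beta(t,\Delta)+\eta)Y_1+(\beta(t,\Delta)+\eta)Y_2+C'\sqrt k\|Ah\|_2 .$$
Take $M$ large, multiply by $(1+\eta)/(1-\eta)$, and add $\eta(Y_1+Y_2)$ to both sides. As $M\to\infty$, the coefficients of $Y_1$ and $Y_2$ on the right tend to $\bar\beta(t,\Delta)<1$ and $\beta(t,\Delta)\le\beta+\varepsilon/4$. A sufficiently large $M$ therefore gives (11) with $c=\eta$.

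Finally, use (27) on all of $S^c$ in (25). Together with (30), this gives
$$2(1-\Delta^2)\|z_S\|_2^2\le\frac{2\Delta^2\|z_{S^c}\|_1^2}{(t-1)k}+C_0\|Ah\|_2^2 .$$
Since $\bar\beta(t,\Delta)<1$, $\|z_{S^c}\|_2\le\|z\|_1/\sqrt k$ and $\|h\|_2=\|z\|_2$, inequality (12) follows. □

## Appendix B
## Proof of Lemma 3

Let $P_J$ be the orthogonal projection onto the span of $\{AD_j:j\in J\}$, and put $\Lambda=\max_{|J|\le p'}\|P_Je\|_2$. By Gaussian concentration, each $\|P_Je\|_2$ exceeds $\sigma(\sqrt{p'}+r)$ with probability at most $\exp(-r^2/2)$. There are at most $\exp(p'+p'\log_+(d/p'))$ maximal sets $J$. Taking $r^2=2p'(2+\log_+(d/p'))$ gives
$$\Lambda\le\sigma\sqrt{p'}\big(3+\sqrt{2\log_+(d/p')}\big)$$
outside an event of probability $\exp(-p')$. Also $\Lambda\le\|e\|_2\le2\sigma\sqrt m$ outside an event of probability $\exp(-m/2)$. On the remaining event, $\Lambda\le\sigma\sqrt{p'}\,\ell(p')$.

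Fix such an $e$, and let $z=D^\top h$. If $z_{I^c}=0$, the claim is immediate. Otherwise, draw $j_1,\dots,j_{p_1}$ independently from $I^c$ with probabilities proportional to $|z_j|$, and set
$$u=z_I+\frac{\|z_{I^c}\|_1}{p_1}\sum_{i=1}^{p_1}\operatorname{sgn}(z_{j_i})\mathbf 1_{\{j_i\}} .$$
Then $u$ is $p'$-sparse, $\mathbb E\,ADu=Ah$, and
$$\mathbb E\|ADu\|_2^2\le\|Ah\|_2^2+\Gamma^2\|z_{I^c}\|_1^2/p_1 .$$
The lemma follows from $\langle e,Ah\rangle=\mathbb E\langle e,ADu\rangle\le\Lambda\,\mathbb E\|ADu\|_2$. □

## Appendix C
## Proof of Lemma 4

Let $r_\pm=\max\{1,\omega/(1\pm\delta)\}$ be the maximizers in the definition of $\chi_{1\pm\delta}(\omega)$, and put $c_\pm=\delta/(r_\pm^2+t-1)$. Equation (10) reads
$$2\omega(r_-+r_+)-(1-\delta)r_-^2-(1+\delta)r_+^2=2(t-1).$$
After multiplication by $\beta^2/\delta$, it says that the following two expressions are equal. We use them to define $H>0$:
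$$\frac1H=(1-\beta r_+)^2+\frac{\beta^2}{c_+}=(1+\beta r_-)^2-\frac{\beta^2}{c_-}.\tag{31}$$

For $v\in\mathbb R^n$, let $X=k^{-1/2}\sum_{j\in T}v_j$ and $Y=k^{-1/2}\sum_{j\notin T}v_j$. Define
$$Bv=v+\big(\sqrt H(X-\beta Y)-X\big)\frac{\mathbf 1_T}{\sqrt k}.$$
This replaces the component of $v$ along $\mathbf 1_T/\sqrt k$ by $\sqrt H(X-\beta Y)$. Hence
$$\|Bv\|_2^2-\|v\|_2^2=H(X-\beta Y)^2-X^2 .$$
Property 1 follows. Property 3 follows because $X=\beta Y$ for the vector considered there.

For property 2, use the identities
$$X-\beta Y=(1-\beta r_+)X+\beta(r_+X-Y),$$
$$(1+\beta r_-)X=(X-\beta Y)+\beta(r_-X+Y).$$
By the Cauchy–Schwarz inequality and (31), they give respectively
$$H(X-\beta Y)^2\le X^2+c_+(r_+X-Y)^2,$$
$$X^2\le H(X-\beta Y)^2+c_-(r_-X+Y)^2 .$$
For $r\ge1$ and $q$-sparse $v$, another application of the Cauchy–Schwarz inequality gives
$$(rX\pm Y)^2\le\Big(r^2+\frac qk-1\Big)\|v\|_2^2\le\frac q{tk}(r^2+t-1)\|v\|_2^2 .$$
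The last three displays prove property 2. □
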